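\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption (A1)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\SRIP}{\mathrm{SRIP}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathrm{F}}

\title{Distribution-free hardness of RIP certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

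\begin{document}
\maketitle

\begin{abstract}
About $k/\theta^2$ random observations give a design matrix the restricted isometry property (RIP) with sparsity $k$ and distortion $\theta$, but the standard efficient certificate needs about $k^2/\theta^2$. The evidence that this gap is unavoidable has been limited to matrices with independent entries. This excludes subsampled Fourier matrices, and leaves open that some well-chosen distribution is easy to certify. Under an assumption implied by the planted clique hypothesis, we show that for $k\le n^{1/10}$ no distribution of $n$ i.i.d.\ rows can be efficiently certified polynomially below $k^2/\theta^2$. Nothing is assumed about moments, correlations or dependence within a row. For isotropic rows with sub-Gaussian entries the range extends to $k\le n^{1/4}$, and for Fourier and Walsh--Hadamard designs there is a polynomial gap at every polynomial sparsity. We also show that a distribution-free statement must restrict the range of $k$. If the columns may be standardised and the certifier may use advice, the distribution-free threshold is $k^{3/2}/\theta^2$ instead.
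\end{abstract}

\section*{Introduction}

Guarantees for the sparse linear model $y=X\beta+\varepsilon$ are conditional on the design. The best known condition is the restricted isometry property of \citet{CT05}, which asks that the $n\times p$ matrix $X$ preserve the squared norm of every $k$-sparse vector within a factor $1\pm\theta$. Many random designs have it with high probability once $n$ exceeds $k/\theta^2$ by logarithmic factors. A practitioner, however, holds one matrix, and would like to know whether that matrix has the property.

In the worst case this is hard to decide, even approximately \citep{BDMS13,TP14,KZ14,Weed18}. \citet{WBP16} therefore asked for an \emph{average-case certifier}: an algorithm that accepts only RIP matrices, and accepts most draws of a random design. Inspecting the entries of the Gram matrix does this when $n\gtrsim k^2\log(p)/\theta^2$. Under a planted dense subgraph assumption, they proved that the exponent of $k$ cannot be lowered when the entries of $X$ are independent and sub-Gaussian. \citet{DKWB21} gave low-degree evidence for the precise running time at constant $\theta$. Their argument is for Gaussian matrices, and they note that it does not seem to extend easily to other ensembles.

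Independence of the entries is a serious restriction, for two reasons. First, real observations may be independent, but the covariates within an observation rarely are. The standard example in compressed sensing is a random sample of rows of the Fourier matrix \citep{CT06,RV08}, where one frequency determines a whole row. To our knowledge no average-case lower bound was known for it. Second, as \citet{WBP16} point out, a certifier for \emph{any} samplable distribution gives a Las Vegas construction of RIP matrices. One could hope to avoid their theorem by designing the distribution and the certifier together. Our main result addresses both points.

\begin{informal}
Let $k\le n^{1/10}$ and $p\ge2n$, and let $n$ be polynomially smaller than $k^2/\theta^2$. If planted cliques are hard to detect, then there is no distribution of i.i.d.\ rows for which $\RIP_{n,p}(k,\theta)$ has an efficient average-case certifier.
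\end{informal}

With more structure, the range widens. For isotropic rows with sub-Gaussian entries, which include all bounded orthonormal systems, the threshold is $k^2/\theta^2$ for $k\le n^{1/4}$. For Fourier and Walsh--Hadamard designs, certification needs essentially $\min\{k^2/\theta^2,k/\theta^3\}$ rows at every sparsity.

We also find the limits of such a statement. We construct a distribution, and a certifier using polynomial-size advice, that beat $k^2/\theta^2$ as soon as $k$ is polynomially larger than $n^{1/5}$. If the columns may be rescaled to unit length before the property is tested, the same construction works with about $k^{3/2}/\theta^2$ rows for all $k$. We prove a matching lower bound for every distribution when $k\le n^{1/4}$ and $p\ge n^2$.

Reductions from planted clique to sparse problems go back to \citet{BR13}. Like the later ones of \citet{WBP16} and \citet{BB19}, they manufacture the data from the adjacency matrix, and produce independent entries under the null hypothesis. This cannot work for a distribution about which nothing is known. Our reduction never manufactures or alters a row. It draws two honest samples, as in the symmetrisation argument of \citet{VC71}, and lets the graph decide only \emph{which rows are exchanged} between them. For a random graph the exchanges are fair coin flips, so the samples remain exactly honest. A dense subgraph makes their Gram matrices disagree on a sparse vector.

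Several other ingredients are borrowed. We select columns by a form of dependent random choice \citep[see][]{FS11}. The exponent $3/2$ comes from the same count that \citet[Theorem~4]{KM26} use to show that bounds on the absolute values of the Gram matrix cannot pass $k=n^{2/3}$. Our certifiable design places an inner matrix on the cells of several hash functions, as in \citet{GSTV07} and \citet{GLR10}, and is analysed through the flat RIP of \citet{BDFKK11}.

Section~\ref{sec:rip} sets out the properties and the designs. Section~\ref{sec:cert} defines certifiers and gives the positive results. Section~\ref{sec:hard} states the lower bounds. These are proved in Appendix~\ref{app:main}; the supporting lemmas and the positive results are proved in Appendix~\ref{app:aux}.

\section{Restricted Isometries}
\label{sec:rip}

\subsection{Formulation}

A vector is $k$-sparse if it has at most $k$ non-zero entries. We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm and $\circ$ for the entrywise product.

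\begin{definition}
An $n\times p$ matrix $X$ belongs to $\RIP_{n,p}(k,\theta)$ if
\[
\bigl|\|Xu\|^2-\|u\|^2\bigr|\le\theta\|u\|^2\qquad\text{for all $k$-sparse }u.
\]
It belongs to $\SRIP_{n,p}(k,\theta)$, the \emph{standardised} property, if its columns have squared norms in $[1/2,2]$ and rescaling them to unit length gives a matrix in $\RIP_{n,p}(k,\theta)$.
\end{definition}

All matrices are real except for the Fourier design, where $u$ ranges over complex vectors. For $\theta<1/4$ we have $\RIP_{n,p}(k,\theta)\subseteq\SRIP_{n,p}(k,4\theta)$.

Throughout, $n\to\infty$, and $(p,k,\theta)$ is a sequence computable in time polynomial in $n$, with
\[
2\le k\le n,\qquad 2n\le p\le n^{O(1)},\qquad 0<\theta<1.
\]
Following \citet{WBP16}, $\mathcal R_\alpha$ is the regime in which $k\to\infty$ and $n\gg k^{1+\alpha}\log(p)/\theta^2$.

\subsection{Designs with independent rows}

Let $P=P_n$ be a distribution on vectors of length $p$. A \emph{$P$-design} is a matrix whose $n$ rows are independent draws from $P$, each divided by $\sqrt n$. Two families are of particular interest.

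\begin{definition}
For a constant $B$, let $\cI_B$ be the set of distributions on $\R^p$ such that $\E xx^\top=I_p$ and $\E\exp(x_a^2/B^2)\le2$ for every coordinate $a$.
\end{definition}

The coordinates may be arbitrarily dependent. The class contains the sub-Gaussian product distributions and every real bounded orthonormal system, for suitable $B$.

\begin{definition}
The \emph{Fourier design} has $x=(e^{2\pi ita/p})_{a\in\mathbb Z_p}$ with $t$ uniform in $\mathbb Z_p$. For $p=2^d$, the \emph{Walsh--Hadamard design} has $x=((-1)^{t\cdot a})_{a\in\mathbb F_2^d}$ with $t$ uniform in $\mathbb F_2^d$.
\end{definition}

These two designs, and all bounded orthonormal systems, are in $\RIP_{n,p}(k,\theta)$ with high probability when $n\ge Ck\log^4(p)/\theta^2$ \citep[see][Chapter~12]{RV08,FR13}. Their true distortion is thus $\sqrt{k/n}$ up to logarithmic factors.

\section{Certification for General Designs}
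\label{sec:cert}

\subsection{Definition and model of computation}

\begin{definition}
Let $\cP$ be a set of $n\times p$ matrices. A \emph{certifier} for $\cP$ under $P$ is a sequence of possibly randomised tests $\psi_n$, with values in $\{0,1\}$, such that $\psi_n(X)=0$ whenever $X\notin\cP$, and $\liminf_n\PP(\psi_n(X)=1)\ge2/3$ for a $P$-design $X$.
\end{definition}

The couple $(\psi,P)$ is \emph{efficient} if $\psi$ and a sampler for $P$ run in randomised polynomial time. It is \emph{efficient with advice} if both may also read a table of polynomial size that depends only on $n$. Advice models a certifier that has been told in advance about the population being sampled.

As is usual in this literature, real arithmetic and draws of Gaussian and uniform variables have unit cost. The only linear algebra in our reduction is a matrix inversion and a Cholesky factorisation.

\subsection{Two certifiers}

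The incoherence certifier of \citet[Proposition~3]{WBP16} does not need independent entries.

\begin{proposition}
\label{prop:coherence}
Let $P\in\cI_B$, or let $P$ be the Fourier design. If $n\ge Ck^2\log(p)/\theta^2$, where $C$ depends only on $B$, then the test $\one\{\max_{a,b}|(X^*X-I_p)_{ab}|\le\theta/k\}$ is a certifier for $\RIP_{n,p}(k,\theta)$.
\end{proposition}

A purpose-built distribution can do better.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] If $n\ge Ck^{3/2}\log^8(p)/\theta^2$, then there is a couple $(\psi,P)$ for $\SRIP_{n,p}(k,\theta)$ that is efficient with advice.
\item[(b)] If in addition $n\ge Ck^{1/2}\log^4(p)/\theta^3$, then the same holds for $\RIP_{n,p}(k,\theta)$.
\end{enumerate}
\end{theorem}

The advice comes from the probabilistic method, so this is not an explicit construction. Its role is to delimit the lower bounds, which also apply to certifiers with advice. Advice alone does not make the problem trivial: it describes the population, while the certifier has to control the sampling error.

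\section{Distribution-free Hardness}
\label{sec:hard}

\subsection{The dense subgraph assumption}

Let $\mathbf P_0$ be the law of the Erd\H os--R\'enyi graph on $N$ vertices with edge probability $1/2$. For a graph $H$ on $[\kappa]$, let $\mathbf P_H$ be the law obtained by choosing a uniformly random injection $\iota:[\kappa]\to[N]$ and replacing the subgraph induced on its image by $\iota(H)$. Let $\mathcal H_{\kappa,\epsilon}$ be the set of graphs on $[\kappa]$ with at least $(1/2+\epsilon)\binom\kappa2$ edges. We use the assumption of \citet{WBP16}, and need it for only one value of $\epsilon$.

\begin{assumption}
There is $\epsilon\in(0,1/2]$ such that, for every $\eta>0$, every sequence $\kappa_N\to\infty$ with $\kappa_N=O(N^{1/2-\eta})$, and every randomised polynomial-time test $\phi$,
\[
\liminf_N\Bigl\{\mathbf P_0(\phi=1)+\max_{H\in\mathcal H_{\kappa,\epsilon}}\mathbf P_H(\phi=0)\Bigr\}>1/3 .
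\]
\end{assumption}

The complete graph lies in $\mathcal H_{\kappa,\epsilon}$, so the planted clique hypothesis implies (A1). If (A1) is also assumed for tests with advice, then the three theorems below hold for certifiers with advice, and $P$ need not be samplable.

\subsection{Lower bounds}

\begin{theorem}
\label{thm:main}
Assume \textup{(A1)} and fix $\delta>0$. If
\[
\theta\le n^{-\delta}\,\frac{\min\{k,n^{1/10}\}}{\sqrt n},
\]
then there is no efficient couple $(\psi,P)$ for $\RIP_{n,p}(k,\theta)$.
\end{theorem}

In particular, take $k=\lfloor n^{1/10}\rfloor$ and $\theta=k^{(3+\alpha)/4}/\sqrt n$. For every $\alpha<1$ this is a sequence in $\mathcal R_\alpha$ with no efficient couple. This is the conclusion of \citet[Theorem~4]{WBP16}, with independent sub-Gaussian entries replaced by arbitrary i.i.d.\ rows.

\begin{theorem}
\label{thm:iso}
Assume \textup{(A1)} and fix $\delta>0$. There is no efficient couple $(\psi,P)$ for $\RIP_{n,p}(k,\theta)$ in either of the following cases:
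\begin{enumerate}
\item[(a)] $P\in\cI_B$ and $\theta\le n^{-\delta}\min\{k,n^{1/4}\}/\sqrt n$;
\item[(b)] $P$ is the Fourier or the Walsh--Hadamard design, and $\theta\le n^{-\delta}\min\{k/\sqrt n,\,(k/n)^{1/3}\}$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:coherence}, both parts have the optimal exponent for $k\le n^{1/4}$. In part (b), the certifiable distortion is polynomially larger than the true one whenever $n^{\eta}\le k\le n^{1-\eta}$ for some $\eta>0$.

\begin{theorem}
\label{thm:std}
Assume \textup{(A1)} and fix $\delta>0$. If $p\ge n^2$ and
\[
\theta^2\le n^{-\delta}\,\frac{k^{1/2}\min\{k,n^{1/4}\}}{n},
\]
then there is no efficient couple $(\psi,P)$ for $\SRIP_{n,p}(k,\theta)$, and none for $\RIP_{n,p}(k,\theta)$.
\end{theorem}

For $k\le n^{1/4}$ the hypothesis reads $n\le n^{-\delta}k^{3/2}/\theta^2$, which matches Theorem~\ref{thm:upper}(a).

The three theorems share one reduction. Draw two $P$-designs with rows $x_i$ and $x_i'$, and exchange the $i$th rows when $\sigma_i=-1$. The Gram matrices of the results differ by
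\[
\sum_{i=1}^n\sigma_i\bigl(x_ix_i^\top-x_i'x_i'^\top\bigr).
\]
On a set of $m$ columns, the off-diagonal entries of this difference are a linear function $\Phi^\top\sigma$ of the signs. We use ridge regression to find signs for which $\Phi^\top\sigma$ is correlated with the adjacency matrix of a given graph, and add just enough noise that the signs are exactly uniform when the graph is random. The strength of the resulting signal is governed by the degrees of freedom of the regression. It then remains to find columns on which these are large. For Theorems~\ref{thm:main} and~\ref{thm:std}, the required regularity is deduced from the only thing known about $P$: its samples satisfy the property with probability about $2/3$ or more.

We close with the scope of these results. The exponent $1/10$ in Theorem~\ref{thm:main} may not be optimal. By Theorem~\ref{thm:upper}(b) it cannot be raised above $1/5$ for certifiers with advice. For independent entries, \citet{WBP16} reach larger $k$ than Theorem~\ref{thm:iso}(a) does.

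As in their work, $\theta$ is polynomially small in all our lower bounds. They ask whether hardness persists for constant $\theta$. For arbitrary row distributions it does not: Theorem~\ref{thm:upper} shows this with advice, and explicit matrices show it without. Indeed, \citet[inequality~(16)]{KM26} give explicit matrices with $N$ rows, about $N\log^2N$ columns and vanishing distortion at sparsity $N^{2/3-o(1)}$. One may sample $O(N\log N)$ of their rows and check that the multiplicities are nearly equal. For the Fourier design, hardness at constant $\theta$ remains open.

\appendix

\section{Proofs of the Lower Bounds}
\label{app:main}

Inequalities are asserted for all sufficiently large $n$. The letters $c,C$ denote positive constants.

\subsection{The reduction}

Fix integers $m,\kappa$, a number $\gamma>0$ and a real $p\times q$ matrix $W$, all computable in polynomial time, such that $XW$ is real for a $P$-design $X$. Except in Theorem~\ref{thm:iso}(b), $W=I_p$. Given two designs $X,X'$, let $z_i,z_i'$ be the rows of $Z=XW$ and $Z'=X'W$.

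For a tuple $J=(j_1,\dots,j_m)\in[q]^m$, let $\Phi$ be the $n\times\binom m2$ matrix with entries
\[
\Phi_{i,\{a,b\}}=z_{ij_a}z_{ij_b}-z'_{ij_a}z'_{ij_b},
\]
and put
\[
\Pi=\Phi^\top\Phi\,(\Phi^\top\Phi+\gamma^2I)^{-1},\qquad \df(\Phi)=\tr\Pi .
\]
Note that $0\preceq\Pi\preceq I$. We call $J$ \emph{good} if its entries are distinct and
\begin{equation}
\label{eq:good}
\frac{\gamma\kappa\,\df(\Phi)}{m^2}\ge(\theta+\gamma\sqrt\kappa)\log^3n,
\qquad
\|\Phi\|_\F\le m(\theta+\gamma)\log n .
\end{equation}
This can be checked in polynomial time. Exchanging the $i$th rows of $X$ and $X'$ only changes the sign of a row of $\Phi$, so it does not affect goodness.

A \emph{selection rule} is a randomised polynomial-time procedure that maps $(X,X')$ to a set of tuples, and whose output law is unchanged by such exchanges.

\begin{proposition}
\label{prop:reduction}
Assume \textup{(A1)}. Suppose that $\kappa\to\infty$, $\kappa\le m^{1/2-\eta}$ and $n^\eta\le m\le n$ for some $\eta>0$. Let $\cP$ be a set of matrices such that:
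\begin{enumerate}
\item[(i)] for every design $X\in\cP$ and every $\kappa$-sparse $u\in\R^q$,
\[
\Bigl|\sum_{a\ne b}u_au_b(Z^\top Z)_{ab}\Bigr|\le2\theta\|u\|^2;
\]
\item[(ii)] for some selection rule and independent $P$-designs $X,X'$, the probability that $X,X'\in\cP$ and the rule returns no good tuple tends to zero.
\end{enumerate}
Then there is no certifier $\psi$ for $\cP$ under $P$ such that $(\psi,P)$ is efficient.
\end{proposition}

Condition (i) holds for $\cP=\RIP_{n,p}(k,\theta)$ if the columns of $W$ are orthonormal and $(k/\kappa)$-sparse, because the full quadratic form and its diagonal part are then both within $\theta\|u\|^2$ of $\|u\|^2$. It also holds for $\cP=\SRIP_{n,p}(k,\theta)$ if $W=I_p$ and $\kappa\le k$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{a graph on $[m]$, with $A_e=1$ if the pair $e$ is an edge and $A_e=-1$ otherwise}
\textbf{Step 1:} Draw independent $P$-designs $X,X'$ and run the selection rule. Take a good tuple $J$ from its output; fail if there is none.\;
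\textbf{Step 2:} Draw uniform signs $s_a$ and standard Gaussians $g_e$. For $e=\{a,b\}$ set $\xi_e=s_as_b$ and $w_e=\xi_eA_e|g_e|$.\;
\textbf{Step 3:} Let $U=\gamma\Phi(\Phi^\top\Phi+\gamma^2I)^{-1}$. Draw $g'\sim\mathcal N(0,I_n-UU^\top)$ and set $\zeta=Uw+g'$.\;
\textbf{Step 4:} Let $\bar\sigma_i$ be $\zeta_i/\log n$, clipped to $[-1,1]$. Draw independent signs $\sigma_i$ with means $\bar\sigma_i$. Obtain $Y,Y'$ from $X,X'$ by exchanging the $i$th rows whenever $\sigma_i=-1$.\;
\KwOut{success if $\|\zeta\|_\infty\le\log n$ and $\psi_n(Y)=\psi_n(Y')=1$; failure otherwise}
\caption{One trial of the reduction.}
\label{alg}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Suppose that $\psi$ exists. Given a graph on $2m$ vertices, run Algorithm~\ref{alg} independently on the subgraphs induced by its first and its last $m$ vertices. Set $\phi=0$ if either trial succeeds, and $\phi=1$ otherwise. Step~3 is well defined because the singular values of $U$ have the form $\gamma s/(s^2+\gamma^2)\le1/2$.

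Since $n\le m^{1/\eta}$, a suitable $n$ can be found from $m$, and $\phi$ runs in polynomial time. We show that its total error is eventually below $1/3$ along the graph sizes $2m$. This contradicts (A1), however the test is defined at other sizes.

\emph{The null hypothesis.} Under $\mathbf P_0$, the vector $w$ is standard Gaussian and independent of Step~1. Conditionally on Step~1 we therefore have $\zeta\sim\mathcal N(0,I_n)$, and $\sigma$ is uniform on $\{\pm1\}^n$. For the analysis, draw a uniform $\sigma$ and form $Y,Y'$ also when Step~1 fails. Then $\sigma$ is independent of Step~1, and $(Y,Y')$ has the law of $(X,X')$. So both matrices are accepted with probability at least $4/9-o(1)$.

Let $f(X,X')$ be the conditional probability that Step~1 fails. It is invariant under exchanges, so
\[
\PP(\text{Step 1 fails and }Y,Y'\in\cP)=\E\bigl[f(Y,Y')\one\{Y,Y'\in\cP\}\bigr]\to0
\]
by (ii). Also $\PP(\|\zeta\|_\infty>\log n)\to0$. Each trial thus succeeds with probability at least $4/9-o(1)$. The trials are independent, so
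\[
\mathbf P_0(\phi=1)\le25/81+o(1).
\]

\emph{The alternative.} Fix $H\in\mathcal H_{\kappa,\epsilon}$ and one of the two trials. Condition on any outcome of Step~1 with a good $J$. Let $K$ be the image of the planting map $\iota$, and define $v_e=\xi_e\one\{e\subseteq K\}$ for the pairs $e$ in this half of the graph.

Let $u\in\R^q$ have entry $s_a$ at $j_a$ for each planted vertex $a$ of this half, and be zero elsewhere. The off-diagonal quadratic forms of $YW$ and $Y'W$ at $u$ differ by $2\sigma^\top\Phi v$. By (i), success implies
\begin{equation}
\label{eq:small}
|\sigma^\top\Phi v|\le2\theta\kappa .
\end{equation}
On the other hand $U^\top\Phi=\gamma\Pi$. Hence, on the event $\|\zeta\|_\infty\le\log n$,
\begin{equation}
\label{eq:decomp}
\sigma^\top\Phi v=\frac{\gamma\,v^\top\Pi w}{\log n}+\frac{g'^\top\Phi v}{\log n}+(\sigma-\bar\sigma)^\top\Phi v .
\end{equation}
The $\xi_e$ are orthonormal random variables. So each of the last two terms has second moment at most
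\begin{equation}
\label{eq:noise}
\E\|\Phi v\|^2=\frac{\binom\kappa2}{\binom{2m}2}\|\Phi\|_\F^2\le\kappa^2(\theta+\gamma)^2\log^2n .
\end{equation}
We claim that
\begin{equation}
\label{eq:claim}
\E\,v^\top\Pi w\ge\frac{\epsilon\kappa^2\,\df(\Phi)}{4m^2},
\qquad
\operatorname{var}(v^\top\Pi w)\le C\kappa^3 .
\end{equation}
Write $\Delta=\kappa(\theta+\gamma\sqrt\kappa)$. By \eqref{eq:good}, \eqref{eq:noise} and \eqref{eq:claim}, the right-hand side of \eqref{eq:decomp} has mean at least $(\epsilon/4)\Delta\log^2n$ and standard deviation at most $C\Delta\log n$. By Chebyshev's inequality, it satisfies the bound in \eqref{eq:small} with probability $O(\log^{-2}n)$. Hence $\max_H\mathbf P_H(\phi=0)\to0$, as required.

To prove \eqref{eq:claim}, extend $\Pi$ by zeros to all pairs in $[2m]$. Then $v^\top\Pi w=T_1+T_2+T_3$, where
\[
T_1=\sum_{e\subseteq K}\Pi_{ee}A_e|g_e|,\qquad
T_2=\sum_{f\not\subseteq K}(\Pi v)_fw_f,\qquad
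T_3=\sum_{\substack{e,f\subseteq K\\ e\ne f}}\Pi_{ef}\,\xi_e\xi_fA_f|g_f| .
\]
Given $\iota$ and $s$, the variables $w_f$ in $T_2$ are independent standard Gaussians. So $\E T_2=0$ and $\E T_2^2\le\kappa^2$.

In $T_3$, the factor $\xi_e\xi_f$ is the monomial in $s$ indexed by the non-empty symmetric difference of $e$ and $f$. Each monomial arises from at most $2\kappa$ ordered pairs $(e,f)$, and each row of $\Pi$ has norm at most one. So $\E T_3=0$ and, by Cauchy--Schwarz, $\E T_3^2\le2\kappa\binom\kappa2\le\kappa^3$.

Finally, let $A^H$ be the $\pm1$ adjacency vector of $H$, and put $\pi_e=\Pi_{\iota(e),\iota(e)}\in[0,1]$ for pairs $e$ in $[\kappa]$. Then
\[
\E(T_1\mid\iota)=\sqrt{2/\pi}\,\sum_eA^H_e\pi_e,\qquad \operatorname{var}(T_1\mid\iota)\le\kappa^2 .
\]
We have $\sum_eA_e^H\ge\epsilon\kappa(\kappa-1)$ and $\E\pi_e=\df(\Phi)/\binom{2m}2$, which gives the bound on the mean. At most $\kappa^3$ ordered pairs $(e,f)$ intersect. If $e$ and $f$ are disjoint, then $(\iota(e),\iota(f))$ is distributed as two independent uniform pairs conditioned to be disjoint. That event has probability at least $1-2/m$, so $|\operatorname{cov}(\pi_e,\pi_f)|\le2/m$. Therefore $\operatorname{var}(T_1)\le\kappa^2+\kappa^3+\kappa^4/m\le3\kappa^3$. This proves \eqref{eq:claim}.
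\end{proof}

The bound under $\mathbf P_H$ holds for every fixed value of $X,X'$. By averaging, the designs used in the two trials can be fixed without increasing the error under $\mathbf P_0$, and supplied as advice. This gives the version with advice stated in Section~\ref{sec:hard}.

In each application we specify a number $\kappa_0$ with $cn^\delta\le\kappa_0\le Cn^{1/4}$, and take
\begin{equation}
\label{eq:params}
m=\lfloor\kappa_0^2\rfloor,\qquad\kappa=\lfloor\kappa_0n^{-\delta/2}\rfloor .
\end{equation}
These satisfy the numerical hypotheses of Proposition~\ref{prop:reduction} with $\eta=\delta/4$.

\subsection{Arbitrary distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an efficient couple exists. A $P$-design then lies in $\cP=\RIP_{n,p}(k,\theta)$ with probability at least $3/5$. By Lemma~\ref{lem:gram}, $\theta^2\ge1/(5n)$. So $\kappa_0=\min\{k,n^{1/10}\}$ is at least $cn^\delta$. Use \eqref{eq:params} with $W=I_p$, and set
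\[
b=\theta^2\log n,\qquad t=\frac1{n\log n},\qquad\gamma^2=\frac t2 .
\]
The hypothesis on $\theta$ gives
\begin{equation}
\label{eq:rho}
\rho:=\frac{mb^{3/2}}t\le\kappa_0^5\,n^{-1/2-3\delta}\log^{5/2}n\to0,
\qquad m^2b\log n\to0 .
\end{equation}

A tilde denotes truncation: every entry whose square exceeds $b$ is replaced by zero. For each of the $2n$ rows $x$ with $\tilde x\ne0$, the selection rule draws a tuple of $m$ independent indices from the distribution $\mu_x(a)=\tilde x_a^2/\|\tilde x\|^2$. It returns all these tuples. We must verify (ii).

By Lemma~\ref{lem:light}, each column of $\tilde X$ has squared norm at least $3/4$ with probability $1-o(1)$, uniformly over columns. By Markov's inequality, $\|\tilde X\|_\F^2\ge p/2$ with probability $1-o(1)$. Condition on such an $X\in\cP$, and on the multiset of rows of an $X'\in\cP$. The order of the rows of $X'$ remains uniformly random.

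\emph{Choice of a row.} Let $I=\{i:\|\tilde x_i\|^2\ge p/(4n)\}$. These rows carry squared norm at least $p/4$, so
\[
S:=\sum_{i\in I}\|\tilde x_i\|^4\ge\frac{p^2}{16n}.
\]
Pick $i\in I$ with probability $\|\tilde x_i\|^4/S$. Let $\mu=\mu_{x_i}$, and let $J$ be the tuple drawn from it. It suffices to show that $J$ is good with probability $1-o(1)$. We have $\max_a\mu(a)\le4nb/p\le2b$, so by \eqref{eq:rho} the entries of $J$ are distinct with probability $1-o(1)$.

Write $X_a$ for the columns of $X$. For a pair $e=\{a,a'\}$ in $[m]$, let $\varphi_e=X_{j_a}\circ X_{j_{a'}}$. Define $\tilde\varphi_e$ and $\varphi'_e$ in the same way from $\tilde X$ and $X'$. The columns of $\Phi$ are $\varphi_e-\varphi'_e$. For any $l,l'\in[p]$,
\[
\PP(j_a=l,\ j_{a'}=l')=\frac1S\sum_{i\in I}\tilde x_{il}^2\tilde x_{il'}^2\le\frac{\|\tilde X_l\circ\tilde X_{l'}\|^2}S .
\]
Consequently the set $\cE=\{e:\|\tilde\varphi_e\|^2\ge t\}$ satisfies
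\begin{equation}
\label{eq:E}
\PP(e\notin\cE)\le tp^2/S\le16/\log n .
\end{equation}

Let $\Sigma=\sum_l\mu(l)X_lX_l^\top$. Distinct columns have inner product at most $\theta$ in absolute value, so
\begin{equation}
\label{eq:Sigma}
\|\Sigma\|_\F^2=\sum_{l,l'}\mu(l)\mu(l')\langle X_l,X_{l'}\rangle^2\le\theta^2+8b\le9b .
\end{equation}
Given $\mu$, we have $\E\langle\one,\varphi_f\rangle^2=\|\Sigma\|_\F^2$ and $\E\|\varphi_f\|^2=\sum_r\Sigma_{rr}^2$. Both are at most $9b$, and the same bounds hold for $\varphi'_f$. In particular $\E\|\Phi\|_\F^2\le18m^2\theta^2\log n$. So the second condition in \eqref{eq:good} holds with probability $1-o(1)$.

\emph{An approximate left inverse.} Let $M=\binom m2$. The minimum value of the ridge regression objective is $\gamma^2\tr(\Phi^\top\Phi+\gamma^2I)^{-1}$, that is,
\begin{equation}
\label{eq:ridge}
M-\df(\Phi)=\min_V\bigl\{\|I_M-V^\top\Phi\|_\F^2+\gamma^2\|V\|_\F^2\bigr\}.
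\end{equation}
Take $V$ with columns $V_e=\tilde\varphi_e/\|\tilde\varphi_e\|^2$ for $e\in\cE$, and $V_e=0$ otherwise. Then
\[
\langle V_e,\varphi_e\rangle=\one\{e\in\cE\},\qquad\|V_e\|^2\le1/t,\qquad\|V_e\|_\infty\le b/t .
\]
We bound the other inner products. If $f$ is disjoint from $e$, averaging over its two indices gives
\[
\E\langle V_e,\varphi_f\rangle^2=\E\sum_{r,r'}(V_e)_r(V_e)_{r'}\Sigma_{rr'}^2\le9b^3/t^2=9\rho^2/m^2 .
\]
If $e\cap f=\{a\}$, let $y=V_e\circ X_{j_a}$. The squared entries of $X_{j_a}$ are at most $b$ on the support of $V_e$, so $\|y\|^2\le b/t$. Averaging over the other index of $f$ and using \eqref{eq:Sigma},
\[
\E\langle V_e,\varphi_f\rangle^2=\E\,y^\top\Sigma y\le3b^{3/2}/t=3\rho/m .
\]
For the terms involving $X'$ we use the random order of its rows. For fixed $y,y'\in\R^n$ and a uniform permutation $\tau$, the formulae for the mean and variance of a linear permutation statistic give
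\[
\E\Bigl(\sum_ry_ry'_{\tau(r)}\Bigr)^2\le\frac{\|y\|^2}{n-1}\bigl(\langle\one,y'\rangle^2+\|y'\|^2\bigr).
\]
Since $J$ and $V$ do not depend on $X'$, it follows that $\E\langle V_e,\varphi'_f\rangle^2\le36\,b\log n$ for all $e$ and $f$.

Summing these bounds and using \eqref{eq:rho} and \eqref{eq:E},
\[
\E\|I_M-V^\top\Phi\|_\F^2\le CM\bigl(1/\log n+\rho+\rho^2+m^2b\log n\bigr)=o(M).
\]
Also $\gamma^2\|V\|_\F^2\le M/2$. By \eqref{eq:ridge}, $\df(\Phi)\ge M/3\ge m^2/7$ with probability $1-o(1)$. The first condition in \eqref{eq:good} then follows from $\theta\le2n^{-\delta/2}\kappa/\sqrt n$ and $\kappa\ge cn^{\delta/2}$. So (ii) holds, and Proposition~\ref{prop:reduction} gives a contradiction.
\end{proof}

\subsection{Isotropic, Fourier and standardised designs}

For the other two theorems the columns can be chosen uniformly. We isolate what is needed.

\begin{definition}
A real $n\times q$ matrix $Z$ with rows $z_i$ is \emph{$(\nu,\gamma)$-regular} if:
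\begin{enumerate}
\item[(R1)] its columns have squared norm at most $2$;
\item[(R2)] some set $I$ of at most $\nu$ rows satisfies $\sum_{i\in I}(\|z_i\|^2-\|z_i\|_\infty^2)\ge q/4$;
\item[(R3)] $\|Z^\top Z\|_\F\le\gamma q$;
\item[(R4)] $\bigl\|\sum_i\omega_i(z_i\circ z_i)(z_i\circ z_i)^\top\bigr\|_\F\le\gamma q/\sqrt\nu$, where $\omega_i=\min\{1,q/(\nu\|z_i\|^2)\}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:regular}
Suppose that $m\to\infty$ and
\begin{equation}
\label{eq:cond}
m^2\le\nu,\qquad\nu\gamma^2=o(m),\qquad\frac\kappa{\nu\gamma}\ge(\theta+\gamma\sqrt\kappa)\log^4n .
\end{equation}
Let $X,X'$ be independent $P$-designs, and let $J$ be a uniform tuple of $m$ distinct indices. Then the probability that $Z,Z'$ are both $(\nu,\gamma)$-regular and $J$ is not good tends to zero.
\end{lemma}

Thus (ii) holds whenever \eqref{eq:cond} holds and $\PP(X\in\cP,\ Z\text{ is not regular})\to0$.

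\begin{proof}
We have $\gamma^2=o(1/m)$. For regular $Z$, conditions (R2) and (R3) give $\gamma^2q^2\ge(\tr Z^\top Z)^2/q\ge q/16$. So we may assume that $q/m\to\infty$.

Regularity does not depend on the order of the rows. For regular $Z,Z'$, the average of $\sum_i|\langle z_i,z_i'\rangle|$ over all orderings of $Z'$ is at most
\[
\|ZZ'^\top\|_\F=\langle Z^\top Z,Z'^\top Z'\rangle^{1/2}\le\gamma q=o(q).
\]
We may therefore fix regular $Z,Z'$ with $\sum_i|\langle z_i,z_i'\rangle|\le q/12$, so that only $J$ is random.

Let $\bar\omega_i=\min\{\omega_i,\omega_i'\}$, and let $\bar\Phi$ be $\Phi$ with row $i$ multiplied by $\sqrt{\bar\omega_i}$. Put $F_2=\|\bar\Phi\|_\F^2$ and $F_4=\|\bar\Phi^\top\bar\Phi\|_\F^2$. Since $\bar\Phi^\top\bar\Phi\preceq\Phi^\top\Phi$, Cauchy--Schwarz applied to the singular values gives
\begin{equation}
\label{eq:holder}
\df(\Phi)\ge\df(\bar\Phi)\ge\frac{F_2^2}{F_4+\gamma^2F_2}.
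\end{equation}

\emph{The mean of $F_2$.} Let $d_i$ be the Frobenius norm of the off-diagonal part of $z_iz_i^\top-z_i'z_i'^\top$. Expanding the square,
\[
d_i^2\ge\|z_i\|^4-\sum_az_{ia}^4-2\langle z_i,z_i'\rangle^2\ge(\|z_i\|^2-\|z_i\|_\infty^2)^2-2\langle z_i,z_i'\rangle^2 .
\]
With $I$ as in (R2), it follows that $\sum_{i\in I}d_i\ge q/4-\sqrt2\,q/12\ge q/8$. By (R1),
\[
\sum_{i\in I}\frac1{\bar\omega_i}\le\sum_{i\in I}\Bigl(1+\frac\nu q\bigl(\|z_i\|^2+\|z_i'\|^2\bigr)\Bigr)\le5\nu .
\]
Cauchy--Schwarz now gives $\sum_i\bar\omega_id_i^2\ge q^2/(320\nu)$. Hence $\E F_2\ge\binom m2/(320\nu)$.

In the other direction, (R3) gives $\sum_id_i^2\le2\sum_i(\|z_i\|^4+\|z_i'\|^4)\le4\gamma^2q^2$. So $\E\|\Phi\|_\F^2\le4m^2\gamma^2$, and the second condition in \eqref{eq:good} holds with probability $1-o(1)$.

\emph{The mean of $F_4$.} Let $\Psi_{i,\{a,b\}}=\sqrt{\omega_i}\,z_{ij_a}z_{ij_b}$, and write
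\[
\alpha_{il}=\langle z_i\circ z_i,z_l\circ z_l\rangle/q,\qquad\beta_{il}=\langle z_i,z_l\rangle/q .
\]
The law of at most four entries of $J$ is at most twice that of independent uniform indices. For independent indices, the mean of $\langle\Psi_e,\Psi_f\rangle^2$ is
\[
\sum_{i,l}\omega_i\omega_l\alpha_{il}^2,\qquad
\sum_{i,l}\omega_i\omega_l\alpha_{il}\beta_{il}^2,\qquad
\sum_{i,l}\omega_i\omega_l\beta_{il}^4,
\]
according as $|e\cap f|$ is $2$, $1$ or $0$. The first sum is at most $\gamma^2/\nu$ by (R4). The third is at most $\gamma^2/\nu^2$, by (R3) and the bound $\omega_i\omega_l\beta_{il}^2\le\nu^{-2}$. The second is then at most $\gamma^2/\nu^{3/2}$ by Cauchy--Schwarz.

There are at most $m^2$, $m^3$ and $m^4$ pairs $(e,f)$ of the three kinds, and $m^2\le\nu$. So $\E\|\Psi^\top\Psi\|_\F^2\le6m^2\gamma^2/\nu$. The same holds for the matrix $\Psi'$ built from $Z'$. Now $\bar\Phi=D\Psi-D'\Psi'$ for diagonal contractions $D,D'$. The triangle inequality for the Schatten $4$-norm gives $\E F_4\le96m^2\gamma^2/\nu$.

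\emph{Concentration.} We can write $F_2$ as a sum of fixed non-negative weights over the pairs of columns contained in $J$. Disjoint pairs are included with non-positive correlation, and each included pair meets at most $2m$ included pairs. Therefore
\[
\operatorname{var}(F_2)\le2m\,\E\sum_e\|\bar\Phi_e\|^4\le2m\,\E F_4\le C\,\frac{\nu\gamma^2}m(\E F_2)^2=o\bigl((\E F_2)^2\bigr).
\]
With probability $1-o(1)$ we thus have $F_2\ge cm^2/\nu$ and $F_4\le m^2\gamma^2\sqrt{\log n}/\nu$. The bound \eqref{eq:holder} is increasing in $F_2$, so $\df(\Phi)\ge m^2/(\nu\gamma^2\log n)$. With \eqref{eq:cond}, this gives the first condition in \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\cP=\RIP_{n,p}(k,\theta)$. If a certifier exists then $\cP$ is non-empty, so $\theta^2\ge k/(10n)$ by Lemma~\ref{lem:gram}.

In both parts the columns of $W$ will be orthonormal and $(k/\kappa)$-sparse. We use three observations.
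\begin{itemize}
\item If $X\in\cP$, then (R1) holds and $\|Z\|_\F^2\ge(1-\theta)q$.
\item If moreover all squared entries of $Z$ are at most $b$, then all entries of the matrix in (R4) are at most $2b$. So (R4) holds provided that $2b\le\gamma/\sqrt\nu$.
\item By isotropy, $\E\|Z^\top Z\|_\F^2\le q+n\,\E\|z_1\|^4$. If this is $o(\gamma^2q^2)$, then (R3) holds with probability $1-o(1)$.
\end{itemize}

(a) Take $W=I_p$, $\nu=n$, $\gamma=\log^2(n)/\sqrt n$ and $\kappa_0=\min\{k,n^{1/4}\}$. The two bounds on $\theta$ give $\kappa_0\ge cn^\delta$, and \eqref{eq:cond} follows from \eqref{eq:params}.

By a union bound, all squared entries are at most $b=3B^2\log(p)/n$ with probability $1-o(1)$. This gives (R4), and (R2) with $I=[n]$. Since $n\,\E\|z_1\|^4\le Cp^2/n$, we also get (R3). Lemma~\ref{lem:regular} and Proposition~\ref{prop:reduction} now apply.

(b) We merge blocks of $h$ columns, so that their energy concentrates on about $n/h$ rows. Choose $h$ within a factor $3$ of $\max\{1,(k^4/n)^{1/3}\}$. Take it to be a power of two for the Walsh--Hadamard design, and odd for the Fourier design. Set
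\[
\nu=10n/h,\qquad\gamma=\sqrt{h/n}\,\log n,\qquad\kappa_0=\min\{k/(2h),\nu^{1/4}\}.
\]
Then
\[
\kappa_0\asymp\min\{k,(n/k)^{1/3}\},\qquad
\kappa_0\sqrt{h/n}\asymp\min\{k/\sqrt n,(k/n)^{1/3}\}.
\]
Comparing the two bounds on $\theta$ gives $\kappa_0\ge cn^{2\delta}$. Hence $n/h\to\infty$, and \eqref{eq:cond} holds.

For the Walsh--Hadamard design, let the $q=p/h$ columns of $W$ be the normalised indicators of the cosets of a subgroup of order $h$. Let $\mathcal T$ be the annihilator of this subgroup, which has probability $1/h$. A row of $Z$ has entries $\pm\sqrt{h/n}$ if its frequency $t$ lies in $\mathcal T$, and is zero otherwise.

For the Fourier design, let $q=\lfloor p/(2h)\rfloor-1$. For $j\in[q]$, let column $j$ of $W$ be the normalised indicator of the two intervals of length $h$ centred at $\pm jh$. These sets are disjoint in $\mathbb Z_p$. The row of $Z$ with frequency $t\in(-p/2,p/2]$ is real, with entries
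\[
\sqrt{\frac2{hn}}\,\cos\Bigl(\frac{2\pi tjh}p\Bigr)D_h(t),
\qquad D_h(t)=\frac{\sin(\pi ht/p)}{\sin(\pi t/p)},\quad D_h(0)=h .
\]
Here $|D_h(t)|\le\min\{h,p/(2|t|)\}$. The set $\mathcal T=\{|t|\le4p/h\}$ has probability at most $9/h$. The rows with frequencies outside it have expected total squared norm at most
\[
\frac{2q}{hp}\sum_{|t|>4p/h}\frac{p^2}{4t^2}\le\frac q3 .
\]

For both designs, $q\ge n/(2h)$ and all squared entries of $Z$ are at most $b=2h/n$. This gives (R4). It also gives $n\,\E\|z_1\|^4\le bq^2$, and hence (R3).

Let $I$ be the set of rows with frequency in $\mathcal T$. Each row has squared norm at most $bq=o(q)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|I|\le\nu$ and $\sum_{i\notin I}\|z_i\|^2\le q/2$. As $\nu b=20$, condition (R2) follows. We conclude as in (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
The claim for RIP follows from that for SRIP, applied with $4\theta$ and a smaller $\delta$. Let $\cP=\SRIP_{n,p}(k,\theta)$, which we may assume to be non-empty. Take $W=I_p$, $\nu=n$, $\gamma=30\theta/\sqrt k$ and $\kappa_0=\min\{k,n^{1/4}\}$. We show that \emph{every} $X\in\cP$ is regular.

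Let $\Gamma=X^\top X$ and $\tau^2=8\theta^2/k$. Apply Lemma~\ref{lem:gram} with $\vartheta=2\theta\le1$, $c_-=1/2$ and $c_+=2$. Since $p\ge n^2$, it gives $\tau^2\ge1/(5n)$ and
\begin{equation}
\label{eq:schur}
y^\top(\Gamma\circ\Gamma)y\le\tau^2\|y\|_1^2+5\|y\|^2\qquad\text{for all }y\ge0 .
\end{equation}
Conditions (R1) and (R2) are immediate, with $I=[n]$. Taking $y=\one$ in \eqref{eq:schur} gives (R3).

For (R4), let $y_i=x_i\circ x_i$ and $N=\sum_i\omega_iy_iy_i^\top$. Then
\[
0\preceq N\preceq\sum_{i,l}(x_i\circ x_l)(x_i\circ x_l)^\top=\Gamma\circ\Gamma .
\]
So by \eqref{eq:schur},
\[
\|N\|_\F^2\le\langle N,\Gamma\circ\Gamma\rangle\le\tau^2\sum_i\omega_i\|x_i\|^4+5\sum_{i,a}x_{ia}^4
\le\frac{2\tau^2p^2}n+20p\le\frac{102\,\tau^2p^2}n\le\frac{\gamma^2p^2}n .
\]

It remains to check \eqref{eq:cond}. The two bounds on $\theta$ give $\kappa_0\ge cn^\delta$ and $\nu\gamma^2\le C\kappa_0=o(m)$. Also $\gamma\sqrt\kappa\le30\theta$, while
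\[
\frac\kappa{\nu\gamma}=\frac{\kappa\sqrt k}{30\,n\theta}\ge c\,n^{\delta/2}\theta .
\]
Lemma~\ref{lem:regular} and Proposition~\ref{prop:reduction} complete the proof.
\end{proof}

\section{Auxiliary Results and Certifiers}
\label{app:aux}

The first lemma is a form of the bound of \citet{Welch74}.

\begin{lemma}
\label{lem:gram}
Let $\Gamma$ be a positive semidefinite $p\times p$ matrix of rank at most $n$, with diagonal entries in $[c_-,c_+]$. Suppose that $\sum_{b\in S}|\Gamma_{ab}|^2\le\vartheta^2$ whenever $a\notin S$ and $|S|\le k-1$. Then for all $y\ge0$,
\[
\sum_{a,b}y_ay_b|\Gamma_{ab}|^2\le\frac{\vartheta^2}{k-1}\|y\|_1^2+(c_+^2+\vartheta^2)\|y\|^2,
\qquad\text{and}\qquad
\frac{\vartheta^2}{k-1}\ge\frac{c_-^2}n-\frac{c_+^2+\vartheta^2}p .
\]
In particular, if $\theta\le1/10$ and $\RIP_{n,p}(k,\theta)$ is non-empty, then $\theta^2\ge k/(10n)$.
\end{lemma}

\begin{proof}
In each row, fewer than $k-1$ off-diagonal entries have $|\Gamma_{ab}|^2>\vartheta^2/(k-1)$. The squared moduli of these entries and of the diagonal form a symmetric non-negative matrix with row sums at most $c_+^2+\vartheta^2$. This proves the first inequality. For the second, take $y=\one$ and use $\|\Gamma\|_\F^2\ge(\tr\Gamma)^2/n$. The Gram matrix of an RIP matrix satisfies the hypothesis with $\vartheta=\theta$ and $c_\pm=1\pm\theta$. As $p\ge2n$, this gives $\theta^2\ge(k-1)/(5n)$.
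\end{proof}

The next lemma shows that a column whose norm concentrates is made mostly of small entries. Its first step is the usual characteristic function argument for concentration functions \citep{Esseen68}.

\begin{lemma}
\label{lem:light}
Let $1/(5n)\le\theta^2\le n^{-1/2}$ and $b=\theta^2\log n$. Let $y_1,\dots,y_n$ be i.i.d.\ and non-negative, with sum $S$, and suppose that $\PP(|S-1|\le\theta)\ge3/5$. Then $S_b=\sum_iy_i\one\{y_i\le b\}$ satisfies $\PP(S_b<3/4)\to0$, uniformly over the law of $y_1$.
\end{lemma}

\begin{proof}
Let $(y_i')$ be an independent copy. For $0\le t\le1/(2\theta)$ we have $|\E e^{itS}|\ge\frac35\cos\frac12-\frac25>\frac1{10}$. Hence $n\,\E[1-\cos t(y_1-y_1')]\le\log100$. Averaging over $t$ gives
\[
n\,\E\min\{(y_1-y_1')^2,\theta^2\}\le C\theta^2 .
\]
We have $\PP(y_1'\le8/n)\ge1/2$, since otherwise $S>2$ with probability tending to one. Also $16/n\le b\le\theta$. So $n\,\E[\min\{y_1^2,\theta^2\}\one\{y_1>b\}]\le C\theta^2$, and therefore
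\begin{equation}
\label{eq:tails}
n\,\PP(y_1>\theta)\le C,\qquad n\,\E\bigl[y_1\one\{b<y_1\le3\theta\}\bigr]\le C/\log n .
\end{equation}

Let $\Omega$ be the event that $|y_i-y_i'|>2\theta$ for some $i$. Exchanging $y_i$ and $y_i'$ at the first such $i$ is a measure-preserving involution of $\Omega$. It maps $\{|S-1|\le\theta\}$ into its complement. So $\PP(\Omega,\ |S-1|\le\theta)\le2/5$, and $\PP(\Omega^c,\ |S-1|\le\theta)\ge1/5$.

On $\Omega^c$, any $i$ with $y_i>3\theta$ also has $y_i'>\theta$. By \eqref{eq:tails}, such an $i$ exists with probability $O(1/n)$, and the terms in $(b,3\theta]$ have a sum that tends to zero in probability. Hence $\PP(S_b\ge0.9)\ge1/6$. Since $\operatorname{var}(S_b)\le b\,\E S_b$ and $b\to0$, Chebyshev's inequality first forces $\E S_b\ge0.8$, and then gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coherence}]
Accepted matrices are RIP by Gershgorin's theorem. Each product $\bar x_ax_b$ is sub-exponential, with a constant depending only on $B$. Bernstein's inequality and a union bound show that all entries of $X^*X-I_p$ are $O(\sqrt{\log(p)/n})$ with probability tending to one.
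\end{proof}

For Theorem~\ref{thm:upper} we need a family of hash functions $f_1,\dots,f_D:[p]\to[Q]$. Its \emph{cells} are the $DQ$ sets $f_y^{-1}(z)$, indexed by $(y,z)$. For sets $S,T\subseteq[p]$ and a cell $c$, write $s_c=|S\cap c|$ and $t_c=|T\cap c|$. Put $L=\log p$.

\begin{lemma}
\label{lem:hash}
If $Q\ge D\sqrt k$ and $DQ\le p$, then there are $f_1,\dots,f_D$ such that all disjoint $S,T$ of size at most $k$ satisfy
\[
\sum_c\min\Bigl\{\sqrt{s_ct_c},\ \frac{s_ct_c}{\sqrt k}\Bigr\}\le CL^2\sqrt{|S||T|}.
\]
\end{lemma}

\begin{proof}
Choose all values independently and uniformly. A sum $Y$ of independent variables in $[0,M]$ satisfies $\E e^{Y/M}\le e^{2\E Y/M}$, so $\PP(Y\ge2\E Y+Mx)\le e^{-x}$.

Call a cell \emph{$S$-heavy} if $s_c>\ell_S:=4|S|/Q+6L$, and \emph{$S$-light} otherwise. With positive probability, the following hold for all non-empty disjoint $S,T$ and all non-empty sets $\mathcal C$ of cells:
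\begin{align}
\sum_{c\in\mathcal C}s_c&\le2|S||\mathcal C|/Q+3(|S|+|\mathcal C|)L,\label{eq:h1}\\
\sum_{c\ S\text{-light}}s_ct_c&\le2D|S||T|/Q+3\ell_S(|S|+|T|)L.\label{eq:h2}
\end{align}
Indeed, the left side of \eqref{eq:h1} is a sum of independent indicators. Given the hash values on $S$, the left side of \eqref{eq:h2} is a sum of $D|T|$ independent variables in $[0,\ell_S]$, each with mean at most $|S|/Q$. In both cases the union bound is at most $\sum_{i,j\ge1}p^{i+j}p^{-3(i+j)}$.

Applying \eqref{eq:h1} to the $S$-heavy cells gives $\sum_{c\ S\text{-heavy}}s_c\le6L|S|$. Now let $|S|\le|T|\le k$. Since $Q\ge\sqrt k$, we have $\ell_S\le CL\sqrt{|S|}$ and $\ell_T\le CL\sqrt k$. We split the cells into three classes.
\begin{itemize}
\item By \eqref{eq:h2}, the $S$-light cells contribute at most $2|S||T|/k+6L\ell_S|T|/\sqrt k$.
\item The cells that are $S$-heavy and $T$-light contribute at most $6L|S|\ell_T/\sqrt k$.
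\item By Cauchy--Schwarz, the cells heavy for both sets contribute at most $6L\sqrt{|S||T|}$.
\end{itemize}
Each bound is at most $CL^2\sqrt{|S||T|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a large absolute constant $C_1$, set
\[
D=\lceil C_1L^3/\theta\rceil,\qquad Q=\lceil D\sqrt k\rceil,\qquad R=\lceil C_1kL\rceil,\qquad N=DQR .
\]
If $C$ is large enough, the hypothesis gives $n\ge C_1NL$. In particular $N\le p$.

The advice consists of the functions from Lemma~\ref{lem:hash} and a matrix $F\in\RIP_{R,p}(k,1/2)$. We require that $F$ have entries $\pm R^{-1/2}$, and that its distinct columns have inner products at most $1/(2\sqrt k)$ in absolute value. A random sign matrix has these properties with high probability, by \citet[Proposition~1]{WBP16} and Hoeffding's inequality.

\emph{The distribution.} To draw from $P$, pick a uniform label $(c,r)$, where $c$ is a cell and $r\in[R]$. Return the vector with entries $\sqrt{QR}\,F_{ra}\one\{a\in c\}$.

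\emph{The certifier.} Reject unless every row of $\sqrt n\,X$ has this form. Give each row a label, chosen uniformly among those that match it. Let $\lambda_{c,r}$ be $N/n$ times the number of rows with label $(c,r)$. Then
\[
\Gamma:=X^\top X=\frac1D\sum_c\Gamma^c,\qquad
\Gamma^c_{ab}=\one\{a,b\in c\}\sum_r\lambda_{c,r}F_{ra}F_{rb}.
\]
Accept if the following three checks pass:
\begin{enumerate}
\item $\lambda_{c,r}\le2$ for all $c,r$;
\item $|\Gamma^c_{ab}|\le1/\sqrt k$ for all $c$ and all $a\ne b$;
\item every $\Gamma_{aa}$ lies in $[1/2,2]$ for part (a), or in $[1-\theta/2,1+\theta/2]$ for part (b).
\end{enumerate}

\emph{Completeness.} For a $P$-design the labels are independent and uniform. The first check passes with probability $1-o(1)$ by the Chernoff bound, since $n/N\ge C_1L$.

For $a\ne b$ in $c$, the entry $\Gamma^c_{ab}$ is a sum of independent terms bounded by $1/R$. Its variance is at most $1/R$, and its mean is at most $1/(2\sqrt k)$ in absolute value. By Bernstein's inequality it violates the second check with probability at most $2\exp\{-R/(16k)\}\le p^{-4}$. There are at most $p^3$ such entries.

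Finally, $n\Gamma_{aa}/Q$ is binomial with mean $n/Q$. This mean is at least $C_1L$ in part (a), and at least $C_1L/\theta^2$ in part (b). So the third check passes with probability $1-o(1)$.

\emph{Soundness.} Suppose that $X$ is accepted, and let $S,T$ be disjoint sets of size at most $k$. The second check gives $|\one_S^\top\Gamma^c\one_T|\le s_ct_c/\sqrt k$. The first gives
\[
|\one_S^\top\Gamma^c\one_T|\le2\|F\one_{S\cap c}\|\,\|F\one_{T\cap c}\|\le3\sqrt{s_ct_c}.
\]
By Lemma~\ref{lem:hash}, $|\one_S^\top\Gamma\one_T|\le\hat\theta\sqrt{|S||T|}$ with $\hat\theta=O(L^2/D)$.

A non-negative $k$-sparse vector $y$ equals $\int_0^\infty\one_{\{y>x\}}\,dx$. If $y_{(1)}\ge y_{(2)}\ge\cdots$ are its sorted entries, then
\[
\int_0^\infty|\{y>x\}|^{1/2}\,dx=\sum_{j\le k}y_{(j)}\bigl(\sqrt j-\sqrt{j-1}\bigr)\le\|y\|\sqrt{1+\log k}.
\]
Splitting into positive and negative parts, we obtain $|u'^\top\Gamma u''|\le2\hat\theta(1+\log k)\|u'\|\|u''\|$ for $k$-sparse $u',u''$ with disjoint supports.

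Now let $u$ be $k$-sparse, and write $u=u'+u''$ by assigning each coordinate to one part at random. Then
\[
\Bigl|\sum_{a\ne b}u_au_b\Gamma_{ab}\Bigr|=4\bigl|\E\,u'^\top\Gamma u''\bigr|\le4\hat\theta(1+\log k)\|u\|^2\le\frac\theta2\|u\|^2,
\]
provided that $C_1$ is large enough. With the third check, this shows that $X\in\SRIP_{n,p}(k,\theta)$ in part (a), and that $X\in\RIP_{n,p}(k,\theta)$ in part (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bandeira et al.(2013)]{BDMS13}
Bandeira, A. S., Dobriban, E., Mixon, D. G. and Sawin, W. F. (2013) Certifying the restricted isometry property is hard. \emph{IEEE Trans. Inform. Theory}, \textbf{59}, 3448--3450.

\bibitem[Berthet and Rigollet(2013)]{BR13}
Berthet, Q. and Rigollet, P. (2013) Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}, 1046--1066.

\bibitem[Bourgain et al.(2011)]{BDFKK11}
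Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011) Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, \textbf{159}, 145--185.

\bibitem[Brennan and Bresler(2019)]{BB19}
Brennan, M. and Bresler, G. (2019) Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Conference on Learning Theory}.

\bibitem[Cand\`es and Tao(2005)]{CT05}
Cand\`es, E. J. and Tao, T. (2005) Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, \textbf{51}, 4203--4215.

\bibitem[Cand\`es and Tao(2006)]{CT06}
Cand\`es, E. J. and Tao, T. (2006) Near-optimal signal recovery from random projections: universal encoding strategies? \emph{IEEE Trans. Inform. Theory}, \textbf{52}, 5406--5425.

\bibitem[Ding et al.(2021)]{DKWB21}
Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2021) The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{67}. arXiv:2005.11270.

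\bibitem[Esseen(1968)]{Esseen68}
Esseen, C. G. (1968) On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{9}, 290--308.

\bibitem[Foucart and Rauhut(2013)]{FR13}
Foucart, S. and Rauhut, H. (2013) \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

\bibitem[Fox and Sudakov(2011)]{FS11}
Fox, J. and Sudakov, B. (2011) Dependent random choice. \emph{Random Struct. Algor.}, \textbf{38}, 68--99.

\bibitem[Gilbert et al.(2007)]{GSTV07}
Gilbert, A. C., Strauss, M. J., Tropp, J. A. and Vershynin, R. (2007) One sketch for all: fast algorithms for compressed sensing. \emph{ACM Symposium on Theory of Computing}, 237--246.

\bibitem[Guruswami, Lee and Razborov(2010)]{GLR10}
Guruswami, V., Lee, J. R. and Razborov, A. (2010) Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, \textbf{30}, 47--68.

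\bibitem[Koiran and Zouzias(2014)]{KZ14}
Koiran, P. and Zouzias, A. (2014) Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, \textbf{60}, 4999--5006.

\bibitem[K\"ummerle and Mixon(2026)]{KM26}
K\"ummerle, C. and Mixon, D. G. (2026) Explicit restricted isometries with $k=m^{2/3-o(1)}$. \emph{Preprint}, arXiv:2611.14475.

\bibitem[Rudelson and Vershynin(2008)]{RV08}
Rudelson, M. and Vershynin, R. (2008) On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, \textbf{61}, 1025--1045.

\bibitem[Tillmann and Pfetsch(2014)]{TP14}
Tillmann, A. M. and Pfetsch, M. E. (2014) The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inform. Theory}, \textbf{60}, 1248--1259.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
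Vapnik, V. N. and Chervonenkis, A. Ya. (1971) On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, \textbf{16}, 264--280.

\bibitem[Wang, Berthet and Plan(2016)]{WBP16}
Wang, T., Berthet, Q. and Plan, Y. (2016) Average-case hardness of RIP certification. \emph{Advances in Neural Information Processing Systems}, \textbf{29}. arXiv:1605.09646.

\bibitem[Weed(2018)]{Weed18}
Weed, J. (2018) Approximately certifying the restricted isometry property is hard. \emph{IEEE Trans. Inform. Theory}, \textbf{64}. arXiv:1704.00468.

\bibitem[Welch(1974)]{Welch74}
Welch, L. R. (1974) Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory}, \textbf{20}, 397--399.

\end{thebibliography}
\end{document}
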